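\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\nabs}[1]{\|#1\|_{\mathrm{abs}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Weights on short chains: nearly optimal conditioning\\ for high order elements on simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the conditioning of finite element matrices can be reduced by choosing the supports of the weights, for simplicial elements of any degree $r$ in any fixed dimension $d$. The supports are short chains with positive coefficients. Apart from an arbitrarily small fixed fraction, each is a single simplex (a single rescaled node, for continuous elements), and the others have polylogarithmically many terms. We prove that there are unisolvent weights of this kind whose element mass matrix, with no interelement continuity imposed, has condition number polylogarithmic in $r$. For the Laplacian with continuous elements on a quasi-uniform mesh of size $h\le r^{2-d}$, we construct such weights with condition number $h^{-2}r^2$, up to a power of $\log r$. Only the logarithms can be improved: on fine meshes, all positive weights give at least a multiple of $h^{-2}r^2\log r$. Unscaled Lagrangian elements give at least a multiple of $h^{-2}r^3$, wherever the nodes are placed. The construction stores a fast orthogonal transform inside the degrees of freedom, without adding any unknown.
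\end{abstract}

\noindent\textbf{\textit{Keywords:}} weights, high order simplicial elements, conditioning, displacement rank, sparsification

\noindent\textbf{AMS subject classifications} 65N30, 65F35, 65D05, 41A63

\section{Introduction}

A Galerkin solution depends only on the finite element space, but the linear system that produces it depends on the degrees of freedom. \emph{Weights} \cite{RB,CR} are degrees of freedom with a direct physical reading: a $k$-form is integrated over $k$-dimensional supports, and a function is evaluated at points. Bruni Bruno, Semplice and Serra-Capizzano \cite{source} proposed to choose the supports so as to minimise the condition number $\kappa_2$ of the stiffness matrix. For the onedimensional Laplacian on $n$ elements they showed that $\kappa_2$ behaves as $cn^2$, and they minimised $c$ numerically for the degrees $r=3,4$. They left open the multidimensional and the discontinuous cases. Here we ask for the best attainable growth in $r$ on simplices of any dimension.

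On quadrilaterals, Gauss--Lobatto nodes give a growth $r^3$ \cite{BM,Melenk}. Much less is known on simplices. A growth $r^4$ has been observed numerically for Fekete nodes on triangles \cite{PR}, nodes that maximise determinants obey a polynomial bound \cite{patch}, and computations with explicit nodes indicate an exponential growth \cite{Isaac}. Hu and Winther \cite{HW} obtain bounded $L^2$ condition numbers by using redundant frames in place of bases. For the mass matrix of one element, moments against orthonormal polynomials are of course perfect, but these functionals are dense and change sign. The difficulty lies in using exactly as many \emph{positive and sparse} functionals as the dimension of the space. Balls have no Riesz basis of exponentials \cite{Wan,OC}, and Huang \cite{Huang} deduced that uniformly stable polynomial sampling on a ball of dimension $d\ge2$ needs a fixed proportion of redundant nodes. On simplices with $d\geq2$, we know of no earlier unisolvent family of nodes or weights whose mass matrix was proved to have a subpolynomial condition number.

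We allow a small fraction $\eta$ of the supports to be sums of polylogarithmically many simplices, with positive coefficients. For fixed $d$ and $\eta$, for $r\geq 2$, and on sufficiently fine quasi-uniform meshes, we prove the following.
\begin{itemize}
\item For every form degree there are such weights whose element mass matrix has $\kappa_2=O(\log^Cr)$, no interelement continuity being imposed (Theorem \ref{thm:mass}).
\item For the Laplacian with continuous elements there are such weights with
\[
\kappa_2=O\bigl(r^2(h^{-2}+r^{2d-4})\log^Cr\bigr)
\]
(Theorem \ref{thm:lap}). The same holds for interior penalty discontinuous elements (Remark \ref{rem:dg}).
\item All positive weights give the Laplacian $\kappa_2\ge ch^{-2}r^2\log r$, and all unscaled Lagrangian elements give $\kappa_2\ge ch^{-2}r^3$ (Theorem \ref{thm:lower}).
\end{itemize}
Hence, as $h\to0$, the optimal coefficient of $h^{-2}$ among positive weights is $r^{2+o(1)}$ in every dimension. Up to logarithms, this is the conditioning of \emph{linear} elements with the same number of unknowns. Our class of supports is larger than that of \cite{source}, where each support is one simplex with coefficient one. The results are asymptotic, and we do not try to optimise the exponent $C$.

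The idea is as follows. Most of the polynomial space splits into pieces that live on small cells, where good nodes are easy to find. The remainder has small relative dimension, and its orthogonal coordinates can be computed by a stable fast transform. We write the equations of this transform into the degrees of freedom, and let some of the nodal values serve as its intermediate variables. Several ingredients are known: collapsed coordinates \cite{Dubiner}, the decay of singular values under low displacement rank \cite{BT}, hierarchical block partitions \cite{Hackbusch}, divide and conquer polynomial transforms \cite{Tygert}, and spectral sparsification \cite{BSS}. Fast algorithms are rewritten as sparse systems in \cite{CDGLP}, at the price of extra unknowns. In our setting no extra unknown and no negative coefficient is allowed.

Section \ref{sec:weights} fixes the setting and Section \ref{sec:tools} contains three matrix lemmas. In Section \ref{sec:structure} we decompose the polynomial space and prove a discrete form of the main result. Section \ref{sec:opt} derives the upper and lower bounds for finite elements, and Section \ref{sec:end} lists what remains open.

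\section{Weights on chains}\label{sec:weights}

Throughout, $0<\eta\le1$ and
\[
\ell\doteq\log(r+2),\qquad \LL\doteq 2\ell/\eta .
\]
The constants $C$, and those hidden in $\lesssim$, never depend on $r$, $h$ or $\eta$. A quantity is \emph{moderate} if it is at most $\LL^C$. Unmarked norms are Euclidean or spectral.

\subsection{Supports and matrices}

\begin{definition}
A positive $k$-chain of length $n$ is a sum $\sigma=\sum_{j=1}^nc_js_j$, where $c_j>0$ and the $s_j$ are oriented $k$-simplices. They are points if $k=0$, and they carry the orientation of $\R^d$ if $k=d$. The weight of a $k$-form $\omega$ on $\sigma$ is $\sum_jc_j\int_{s_j}\omega$. A family of chains is $(\eta,q)$-short if all its members have length at most $q$, and at most a fraction $\eta$ of them have length greater than one.
\end{definition}

Let $w(u)$ be the vector of the weights of $u$ on a family of chains. The family is \emph{unisolvent} for a space if $w$ is a bijection on it. Then $w(u)$ is the coefficient vector of $u$ in the dual basis. If $\mathsf A$ is the matrix of a scalar product $a$ in that basis, we have
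\begin{equation}\label{eq:ray}
\lambda_{\min}(\mathsf A)=\min_{u\ne0}\frac{a(u,u)}{\|w(u)\|^2},\qquad
\lambda_{\max}(\mathsf A)=\max_{u\ne0}\frac{a(u,u)}{\|w(u)\|^2}.
\end{equation}

For the Laplacian, $\Omega\subset\R^d$ is a bounded Lipschitz polyhedral domain with a conforming, shape regular, quasi-uniform simplicial mesh of size $h$. The space $X_{h,r}\subset H^1_0(\Omega)$ consists of the continuous piecewise polynomials of degree at most $r$, with $r\geq1$, and $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$. Constants may then depend on $\Omega$ and on the mesh regularity. By \eqref{eq:ray}, a diffusion coefficient bounded above and away from zero only changes these constants.

\subsection{Collapsed coordinates}\label{ssec:collapsed}

The map $y_l=s_1\cdots s_l$ sends $[0,1]^d$ onto the simplex $\widehat T=\{1\ge y_1\ge\dots\ge y_d\ge0\}$. It turns $\PP_r(\widehat T)$ into
\begin{equation}\label{eq:V}
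V^d_r\doteq\operatorname{span}\{s_1^{i_1}\cdots s_d^{i_d}:\ r\ge i_1\ge\dots\ge i_d\ge0\}.
\end{equation}
Its Jacobian is $\prod_ls_l^{d-l}$, and the product of the barycentric coordinates becomes $\prod_ls_l^{d-l+1}(1-s_l)$. We shall use the $m$-point Gauss--Legendre rule on $[0,1]$, with nodes $\xi_i$ and coefficients $g_i$. These nodes have mutual distances $\gtrsim m^{-2}$ \cite[Theorem 6.21.2]{Szego}.

\section{Matrix tools}\label{sec:tools}

For a matrix $B$, let $|B|$ be the matrix of the absolute values of its entries, and put $\nabs{B}\doteq\|\,|B|\,\|$. This norm lies between the spectral and the Frobenius norm. It is submultiplicative, and it is multiplicative on Kronecker products. We write $S_Y$ for the restriction of a vector to a set $Y$ of coordinates. The first lemma is the classical argument behind Fekete points.

\begin{lemma}\label{lem:vol}
For every subspace $E\subset\R^n$ there is a set $Y$ of $\dim E$ coordinates such that $\|v\|\le n\|S_Yv\|$ on $E$.
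\end{lemma}

\begin{proof}
In a matrix whose columns are a basis of $E$, select the rows that give the maximal minor of largest modulus. By Cramer's rule, the matrix that recovers $v$ from $S_Yv$ has entries of modulus at most one.
\end{proof}

The next lemma uses the theorem of Batson, Spielman and Srivastava \cite{BSS}. It states that, if $Z=\sum_ez_ez_e^T$ is a finite sum with $z_e\in\R^n$ and $0<\delta<1$, then there are $t_e\ge0$, at most $Cn/\delta^2$ of them nonzero, with $(1-\delta)Z\le\sum_et_ez_ez_e^T\le(1+\delta)Z$.

\begin{lemma}\label{lem:sparse}
Let $B\in\R^{a\times b}$ satisfy $\nabs B<K$, where $K\ge1$. Let $0<\varepsilon<1$ and let $q\ge2$ be an integer. There are matrices $R_1,\dots,R_t$, with $t\lesssim\log(b+2)$, such that $\|B-R_t\cdots R_1\|\le\varepsilon$ and
\begin{enumerate}
\item each $R_i$ has at most $a+C(a+b)K^2/(\varepsilon^2q)$ rows, and at most $q$ nonzero entries per row;
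\item $\nabs{R_j\cdots R_i}\le2K$ whenever $i\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Perron's theorem to a matrix with positive entries slightly larger than those of $|B|$. Its leading singular vectors $\alpha,\beta$ are positive and satisfy $|B|\beta\le K\alpha$ and $|B|^T\alpha\le K\beta$ entrywise. For each $e=(i,j)$ with $B_{ij}\ne0$, put
\[
p_e=\operatorname{sgn}(B_{ij})\sqrt{|B_{ij}|\beta_j/\alpha_i}\ \boldsymbol e_i\in\R^a,\qquad
p'_e=\sqrt{|B_{ij}|\alpha_i/\beta_j}\ \boldsymbol e_j\in\R^b,
\]
and let $z_e=(p_e,p'_e)$. The upper right block of $Z$ is $B$. Its two diagonal blocks are diagonal matrices bounded by $K$, so $\|Z\|\le2K$. Sparsify with $\delta=\varepsilon/(2K)$. Over the $E\lesssim(a+b)K^2/\varepsilon^2$ surviving indices, let $P$ have the columns $\sqrt{t_e}\,p_e$ and let $R$ have the rows $\sqrt{t_e}\,(p'_e)^T$. Then $\|B-PR\|\le\varepsilon$. The rows of $P$ have disjoint supports, each row of $R$ has one nonzero entry, and $\nabs P,\nabs R\le\sqrt{2K}$.

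Cut each row of $P$ into as few pieces as possible with at most $q$ nonzero entries each, and normalise the pieces. This gives $P=P_1C_1$. The matrix $C_1$ has at most $a+E/q$ rows, which are unit vectors with disjoint supports, so $\nabs{C_1}\le1$. The rows of $P_1$ have disjoint supports and the same norms as those of $P$, so $\nabs{P_1}=\nabs P$. Repeat the operation on $P_1$, and so on. After $n\lesssim\log(b+2)$ steps, $P_n$ has at most $q$ nonzero entries per row. The factors $C_1R,C_2,\dots,C_n,P_n$ have the required properties.
\end{proof}

The third lemma is the key to the construction. It replaces the outputs of a sparse algorithm by sparse nonnegative functionals, and leaves the total number of functionals unchanged.

\begin{lemma}\label{lem:embed}
Let $V\subset\R^n$ be a subspace and let $Y$ be a set of coordinates. Let $R_1,\dots,R_t$ have $n_1,\dots,n_t$ rows and at most $q$ nonzero entries per row, with $2\sum_jn_j\le\#Y$. Suppose that $K\ge1$ bounds all the norms $\nabs{R_j}$ and $\|R_j\cdots R_i\|$, and that
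\begin{equation}\label{eq:hyp}
\|v\|\le K\bigl(\|S_Yv\|+\|R_t\cdots R_1v\|\bigr),\qquad v\in V.
\end{equation}
Then there is a nonnegative matrix $W$, with $\#Y+n_t$ rows, such that $\|W\|\le12tK$ and $\|v\|\le36t^2K^5\|Wv\|$ on $V$. Each row has at most $q+2$ nonzero entries, and at most $2\sum_jn_j$ rows have more than one.
\end{lemma}

\begin{proof}
Partition $Y$ into sets $Y_j$ and $Y'_j$ of cardinality $n_j$, for $j=1,\dots,t$, and a remainder $Y_*$. For $v\in\R^n$ put
\[
y_0=\tau v,\qquad y_j=S_{Y_j}v,\qquad y'_j=S_{Y'_j}v,\qquad\text{where }\tau=\frac1{4tK^3}.
\]
Split $R_j=R_j^+-R_j^-$ into its positive and negative entries. Let $Wv$ be the list formed by $S_{Y_*}v$, by $y_t$, and by
\begin{equation}\label{eq:gates}
f'_j=y'_j+R_j^+y_{j-1},\qquad f_j=y_j+y'_j+R_j^-y_{j-1},\qquad j=1,\dots,t.
\end{equation}
The claims on signs, size and sparsity are clear. Each of the $2t+2$ blocks has norm at most $K+2$, whence $\|W\|\le12tK$.

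Let $v\in V$ and $\gamma=\|Wv\|$. By \eqref{eq:gates}, $y_j-R_jy_{j-1}=f_j-f'_j$ has norm at most $2\gamma$. Solving this recursion gives
\[
\|y_j-\tau R_j\cdots R_1v\|\le2tK\gamma .
\]
Since $\|y_t\|\le\gamma$, we obtain $\|R_t\cdots R_1v\|\le3tK\gamma/\tau$. We also obtain $\|y_j\|\le\tau K\|v\|+2tK\gamma$, and then $\|y'_j\|\le\tau K^2\|v\|+3tK^2\gamma$ from \eqref{eq:gates}. Therefore
\[
\|S_Yv\|\le2t\tau K^2\|v\|+6t^2K^2\gamma .
\]
Inserting the two estimates in \eqref{eq:hyp} gives $\|v\|\le\frac12\|v\|+18t^2K^5\gamma$.
\end{proof}

\section{Structure of the polynomial space}\label{sec:structure}

In this section $r\ge0$, and $\Xi\subset(0,1)$ is a set of $m$ points with
\begin{equation}\label{eq:grid}
r<m\le c_0(r+1),\qquad |\xi-\xi'|\ge(c_0m^2)^{-1}\quad\text{for distinct }\xi,\xi'\in\Xi .
\end{equation}
Constants depend only on $d$ and $c_0$. For $l=1,\dots,d$, let $H_l$ be the $L^2$ space of an \emph{arbitrary} measure $\varrho_l$ that gives positive mass to each point of $\Xi$. Put $H=H_1\otimes\dots\otimes H_d$ and $\varrho=\varrho_1\otimes\dots\otimes\varrho_d$. We identify $v\in H$ with the vector $(\sqrt{\varrho(\xi)}\,v(\xi))_{\xi\in\Xi^d}$. Thus $V_r^d$ is a subspace of $\R^{m^d}$ of dimension $N=\binom{r+d}d$.

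\subsection{Bands}

In one variable, let $\Pi[i,j]\subset H_l$ be the span of $s^i,\dots,s^j$, where $i\ge0$ and $j<m$. It is the zero space if $i>j$. A \emph{band} is an orthogonal difference
\[
U=\Pi[i,j]\ominus\Pi[i',j'],\qquad\text{with }\Pi[i',j']\subset\Pi[i,j].
\]
In particular $H_l=\Pi[0,m-1]$ is a band. Let $P_U$ be the orthogonal projector on $U$, and let $x$ be the operator of multiplication by $s$. For each band we fix an orthonormal eigenbasis of $P_Ux|_U$ and call it \emph{canonical}. The eigenvalue of a basis vector is its \emph{position}, and it lies in $(0,1)$. For $H_l$ we take the standard basis, whose positions are the points of $\Xi$. Let $G(U,U')$ be the matrix of the scalar products between the canonical bases of two bands of $H_l$. For an interval $I$, let $U_I$ be the span of the canonical vectors of $U$ with position in $I$.

\begin{lemma}\label{lem:band}
For all bands $U,U'\subset H_l$ and every interval $I$:
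\begin{enumerate}
\item $\dim U_I\le\#(\Xi\cap I)+4$;
\item $\nabs{G(U,U')}\lesssim\ell$;
\item $U_I$ has a subspace $U_I^\circ$ of codimension $\lesssim\ell^2$ on which $\|u-1_Iu\|\le(4d)^{-1}m^{-2d}\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $P$ projects on $\Pi[i,j]$, then $P^\perp xP$ has rank at most one, so the commutator $[x,P]$ has rank at most two. Hence $[x,P_U]$ has rank at most four. So has
\[
x-(P_UxP_U+P_U^\perp xP_U^\perp)=[x,P_U](P_U-P_U^\perp),
\]
and item 1 follows by interlacing.

Let $B,B'$ have the two canonical bases as columns, and let $\Theta,\Theta'$ be the diagonal matrices of the positions. Then $G=B^TB'$ is a contraction, and
\begin{equation}\label{eq:disp}
\Theta G-G\Theta'=B^T\bigl([x,P_U]+[x,P_{U'}]\bigr)B'
\end{equation}
has rank at most eight.

Choose $j_0\lesssim\ell$ with $2^{-j_0}<(c_0m^2)^{-1}$. Call two dyadic intervals of the same level \emph{neighbours} if their closures meet. Partition $[0,1)^2$ into squares $J\times J'$ of two kinds. In a \emph{far} square, of level $j\le j_0$, the intervals $J,J'$ are not neighbours but their parents are. In a \emph{near} square, they are neighbours of level $j_0$. At each level, an interval occurs in at most six squares as first factor and in at most six as second factor. Through the positions, the squares partition $G$ into blocks.

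We claim that the singular values of every block $G_0$, in decreasing order, satisfy
\begin{equation}\label{eq:sv}
\sigma_{8t+1}(G_0)\le3^{-t},\qquad t\ge0 .
\end{equation}
A near block has at most five rows by item 1, so \eqref{eq:sv} is trivial. For a far block, let $c$ be the centre of $J$, and restrict $\Theta,\Theta'$ to the block. By \eqref{eq:disp}, $G_0$ differs from $(\Theta-c)G_0(\Theta'-c)^{-1}$ by a matrix of rank at most eight. Moreover $\|\Theta-c\|\,\|(\Theta'-c)^{-1}\|\le1/3$. Iterating $t$ times proves \eqref{eq:sv}.

By \eqref{eq:sv}, each block has Frobenius norm at most $3$. Each level thus contributes at most $18$ to $\nabs G$, which proves item 2.

For item 3, take the submatrix of $G(H_l,U)$ with row positions outside $I$ and column positions in $I$. It represents the map $u\mapsto u-1_Iu$ on $U_I$. If a square of level $j$ meets $I^c\times I$, both its sides lie within $4\cdot2^{-j}$ of an endpoint of $I$. There are boundedly many such squares per level. By \eqref{eq:sv}, the submatrix is within $C\ell\,3^{-t}$ of a matrix of rank at most $C\ell t$. Take $t$ of the order of a large multiple of $\ell$, and let $U_I^\circ$ be the kernel of the latter matrix.
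\end{proof}

\subsection{Boxes and trees}

A \emph{box} is a tensor product of $d$ bands, with the product of the canonical bases. By Lemma \ref{lem:band}, any two boxes satisfy
\begin{equation}\label{eq:box}
\nabs{G(U,U')}\lesssim\ell^d .
\end{equation}
A \emph{tree} is a finite rooted tree of boxes in which each vertex has at most two children, and the children are mutually orthogonal subspaces of their parent.

\begin{lemma}\label{lem:tree}
Let $1\le M\le r$. For each $0\le\rho\le r$, the space $V_\rho^d$ is the orthogonal sum of at most $M^{d-1}$ boxes, called bulk boxes, and of the leaves of at most $(d-1)M^{d-1}$ trees. Each tree has depth $\lesssim\ell$ and a root of dimension at most $(6r/M)^d$.
\end{lemma}

\begin{proof}
We use induction on $d$. If $d=1$, then $V^1_\rho=\Pi[0,\rho]$ is a box. Let $d\ge2$. By \eqref{eq:V}, $V_\rho^d=\sum_j\Pi[j,\rho]\otimes V_j^{d-1}$, where the first factors decrease with $j$ and the second ones increase. Put $E_i=\Pi[i,\rho]\ominus\Pi[i+1,\rho]$ and $O_j=V_j^{d-1}\ominus V_{j-1}^{d-1}$, with $V^{d-1}_{-1}=\{0\}$. Then
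\begin{equation}\label{eq:split}
V_\rho^d=\bigoplus_{0\le j\le\rho}\Pi[j,\rho]\otimes O_j=\bigoplus_{0\le j\le i\le\rho}E_i\otimes O_j .
\end{equation}
The first identity, applied recursively in the variables $s_2,\dots,s_d$, gives the decomposition of Dubiner type
\begin{equation}\label{eq:dub}
O_{j_2}=\bigoplus_{j_2\ge j_3\ge\dots\ge j_{d+1}=0}\ \bigotimes_{l=2}^d\Delta[j_{l+1},j_l],\qquad
\Delta[i,j]\doteq\Pi[i,j]\ominus\Pi[i,j-1].
\end{equation}

Cut $\{0,\dots,\rho\}$ into at most $M$ \emph{windows} of at most $3r/M$ consecutive integers. Fix a window $[a,b]$ and consider the terms of \eqref{eq:split} with $i\in[a,b]$. Those with $j\le a$ add up to $E\otimes V_a^{d-1}$, where $E=\Pi[a,\rho]\ominus\Pi[b+1,\rho]$ is a band of dimension at most $3r/M$. We decompose $V_a^{d-1}$ by induction and tensorise every box with $E$. Over all windows, this gives at most $M^{d-1}$ bulk boxes and $(d-2)M^{d-1}$ trees.

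By \eqref{eq:dub}, the terms with $j>a$ add up to the orthogonal sum of the boxes
\begin{equation}\label{eq:leaf}
\bigl(\Pi[j_2,\rho]\ominus\Pi[b+1,\rho]\bigr)\otimes\bigotimes_{l=2}^d\Delta[j_{l+1},j_l],\qquad a<j_2\le b,\quad j_2\ge\dots\ge j_{d+1}=0 .
\end{equation}
Group these boxes according to the windows $[a_l,b_l]$ that contain $j_l$, for $l=2,\dots,d$, and put $a_{d+1}=b_{d+1}=0$. There are at most $M^{d-1}$ groups in all. It remains to show that each group is the set of leaves of a tree. As root we take
\[
E\otimes\bigotimes_{l=2}^d\bigl(\Pi[a_{l+1},b_l]\ominus\Pi[b_{l+1},a_l-1]\bigr).
\]
Each factor has dimension at most $6r/M$, because the exponents that occur in the larger space and not in the smaller one lie in two windows.

Now treat $l=d,d-1,\dots,2$ in this order. When we reach $l$, the index $j_{l+1}$ has already been fixed on the current branch. We first pass to a single child, replacing the $l$-th factor by its subspace
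\[
\Pi[j_{l+1},b_l]\ominus\Pi[j_{l+1},a_l-1]=\bigoplus_{\max(a_l,j_{l+1})\le j_l\le b_l}\Delta[j_{l+1},j_l].
\]
We then bisect the range of $j_l$ repeatedly, until $j_l$ is fixed. This produces boxes, since a sum of the spaces $\Delta[j_{l+1},j_l]$ over consecutive $j_l$ is a band. When $j_2$ is fixed, we replace $E$ by the first factor in \eqref{eq:leaf}. Finally we delete the vertices that lead only to leaves with $j_2=a$. The depth is $\lesssim\ell$.
\end{proof}

\subsection{Nodes and a fast transform}

\begin{proposition}\label{prop:fast}
Let $M\ge1$ be an integer and suppose that $L\doteq M^d\lceil\ell^2\rceil\le r$. There are a set $Y\subset\Xi^d$ and a product $\Phi=\Psi_D\cdots\Psi_1$, with $D\lesssim\ell$ and with $N-\#Y$ rows, such that
\begin{equation}\label{eq:stab}
\|v\|\le3L^d\bigl(\|S_Yv\|+\|\Phi v\|\bigr),\qquad v\in V_r^d .
\end{equation}
Each $\Psi_j$ has $\lesssim r^d/M$ rows and satisfies $\nabs{\Psi_j}\lesssim L^C$. Moreover $\|\Psi_j\|\le1$ for $j\ge2$. The constants do not depend on $M$.
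\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:tree} with $\rho=r$. Partition $[0,1)$ into $\lceil m/L\rceil$ intervals, each containing at most $L$ points of $\Xi$. A \emph{cell} is a product $Q=I_1\times\dots\times I_d$ of such intervals. Every bulk box $U=\bigotimes_lU_l$ is the orthogonal sum of the spaces $U_Q=\bigotimes_l(U_l)_{I_l}$. Put $U_Q^\circ=\bigotimes_l(U_l)^\circ_{I_l}$. By Lemma \ref{lem:band},
\begin{equation}\label{eq:loc}
\dim(U_Q\ominus U_Q^\circ)\lesssim L^{d-1}\ell^2,\qquad \|u-1_Qu\|\le\tfrac14m^{-2d}\|u\|\quad\text{on }U_Q^\circ .
\end{equation}
Let $A_Q=\bigoplus_UU_Q^\circ$, $A=\bigoplus_QA_Q$ and $B=V_r^d\ominus A$. The space $B$ is the orthogonal sum of the leaves and of the spaces $U_Q\ominus U_Q^\circ$. The latter have total dimension
\[
\lesssim M^{d-1}(r/L)^dL^{d-1}\ell^2\le r^d/M .
\]
The roots also have total dimension $\lesssim r^d/M$.

\emph{The transform.} By repeating leaves, we may assume that all branches of all trees have the same length. Let $\Psi_1v$ list the canonical coordinates of the projections of $v$ on the roots, together with orthonormal coordinates of its projections on the spaces $U_Q\ominus U_Q^\circ$. For each bulk box $U$, the latter come from $G(U,H)v$ through a block diagonal contraction whose blocks have at most $(L+4)^d$ columns. Hence \eqref{eq:box} gives $\nabs{\Psi_1}\lesssim L^C$.

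Each further $\Psi_j$ moves one generation down the trees, by means of the matrices $G(\text{child},\text{parent})$, and copies the other coordinates. Since siblings are orthogonal subspaces of their parent, $\Psi_j$ is a contraction and has no more rows than columns. By \eqref{eq:box}, $\nabs{\Psi_j}\lesssim\ell^d$. The final vector $\Phi v$ lists orthonormal coordinates of the projection of $v$ on $B$.

\emph{The nodes.} For $u=\sum_Qu_Q\in A$, with $u_Q\in A_Q$, put $u'=\sum_Q1_Qu_Q$. The vector $u$ has at most $m^d$ nonzero components in the mutually orthogonal spaces $U_Q^\circ$. By \eqref{eq:loc} and the Cauchy--Schwarz inequality,
\[
\|u-u'\|\le\tfrac14m^{-d}\|u\| .
\]
In particular $1_QA_Q$ has the same dimension as $A_Q$. Apply Lemma \ref{lem:vol} to $1_QA_Q$ in each cell, and let $Y$ be the union of the sets obtained. Then $\#Y=\dim A$ and $\|u'\|\le L^d\|S_Yu'\|$. As $L\le m$, it follows that $\|u\|\le2L^d\|S_Yu\|$ on $A$.

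Finally, let $v=u+z$ with $u\in A$ and $z\in B$. Then $\|z\|=\|\Phi v\|$ and $\|u\|\le2L^d(\|S_Yv\|+\|z\|)$, which proves \eqref{eq:stab}.
\end{proof}

\begin{theorem}\label{thm:discrete}
Under \eqref{eq:grid}, there is a nonnegative $N\times m^d$ matrix $W$ such that
\[
\|W\|\le\LL^C,\qquad\|Wv\|\ge\|v\|\quad\text{for all }v\in V_r^d .
\]
Each row has at most $\LL^C$ nonzero entries, and at most $\eta N$ rows have more than one.
\end{theorem}

\begin{proof}
Let $M=\lceil C_1\ell^2/\eta\rceil$, with a constant $C_1$ to be fixed below, and let $L=M^d\lceil\ell^2\rceil$. If $L>r$, then $m^d$ is moderate and Lemma \ref{lem:vol} already gives the claim. Otherwise we apply Proposition \ref{prop:fast}.

Take a moderate $K$ larger than $3L^d$ and than every $\nabs{\Psi_j}$. Apply Lemma \ref{lem:sparse} to each $\Psi_j$, with
\[
\varepsilon=\frac1{6DK^2},\qquad q=\lceil MK^2/\varepsilon^2\rceil .
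\]
Note that $q$ is moderate. Call $\widetilde\Psi_j$ the resulting products, and put $\widetilde\Phi=\widetilde\Psi_D\cdots\widetilde\Psi_1$. For $j\ge2$ we have $\|\widetilde\Psi_j\|\le1+\varepsilon$, and $(1+\varepsilon)^D\le3$. A telescoping sum gives $\|\widetilde\Phi-\Phi\|\le3DK\varepsilon=1/(2K)$. Hence \eqref{eq:stab} holds for $\widetilde\Phi$, with the constant $2K$.

The matrix $\widetilde\Phi$ is a product of $\lesssim\ell^2$ factors with at most $q$ nonzero entries per row. Every product of consecutive factors has norm at most $3(2K)^2$. Each factor has $\lesssim r^d/M\lesssim N/M$ rows, with a constant independent of $C_1$. If $C_1$ is large enough, the factors therefore have at most $\eta N/3$ rows in total, and $\#Y\ge2N/3$. Lemma \ref{lem:embed} now applies, with $12K^2$ in place of $K$. A moderate multiple of its matrix is the required $W$.
\end{proof}

\section{Nearly optimal weights}\label{sec:opt}

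\subsection{The mass matrix}

Let $\mathcal P_r\Lambda^k(T)$ be the space of $k$-forms on $T$ with coefficients in $\PP_r$.

\begin{theorem}\label{thm:mass}
Let $T$ be a $d$-simplex, $0\le k\le d$, $r\ge1$ and $0<\eta\le1$. There is an $(\eta,\LL^C)$-short family of positive $k$-chains in the interior of $T$ that is unisolvent for $\mathcal P_r\Lambda^k(T)$, and whose dual basis has a mass matrix $\mathsf M$ with
\[
\kappa_2(\mathsf M)\le\LL^C,\qquad C=C(d).
\]
If $k\ge1$, all coefficients can be taken equal to one, and all simplices pairwise disjoint.
\end{theorem}

\begin{proof}
For $k=0$, affine invariance lets us take $T=\widehat T$. Let $\Xi$ consist of the $m=r+d$ Gauss--Legendre nodes, and let $\varrho_l(\xi_i)=g_i\xi_i^{d-l}$. On $V_r^d$ the norm of $H$ is then that of $L^2(\widehat T)$. Each row of the matrix in Theorem \ref{thm:discrete} is a positive $0$-chain, and the claim follows from \eqref{eq:ray}.

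For $k\ge1$, apply these functionals to each Cartesian component $\omega_I$ of $\omega=\sum_I\omega_I\,\mathrm dx_I$. The condition number does not change. Move the points slightly, so that different terms $c\,\omega_I(x)$ use different points. Replace each term by the integral of $\omega$ over a small simplex containing $x$, parallel to the oriented coordinate plane $I$ and of $k$-volume $tc$. As the simplices shrink and $t\to0$, they become disjoint, and $t^{-1}$ times the new weights converge to the old functionals. The common factor $t$ does not affect $\kappa_2$, so a small $t$ will do.
\end{proof}

\begin{remark}
With $\eta=1/\ell$, the fraction of composite supports tends to zero as $r\to\infty$, and all bounds remain polylogarithmic. For $k=0$ and $k=d$ the same weights also interpolate well in the mean. Indeed, positivity gives $\|w(f)\|\le\|f\|_\infty\|w(1)\|$, so the interpolation error in $L^2(T)$ is at most $|T|^{1/2}\LL^C$ times the error of best uniform approximation.
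\end{remark}

\subsection{The Laplacian}

Continuous elements need chains on every face, and the norm must reflect the growth of derivatives near the boundary. Let $F$ be a face of $\widehat T$ of dimension $f\ge1$, possibly $\widehat T$ itself. After ordering its vertices, we identify it with the reference $f$-simplex of Section \ref{ssec:collapsed}. Let $b_F$ be the product of its barycentric coordinates. The \emph{bubbles} of $F$ are the elements of $b_F\PP_{r-f-1}(F)$. With $\alpha=1/(d\ell)$ and with $m=r+1$ Gauss--Legendre nodes, put
\[
\|u\|_F^2\doteq\int_F\frac{u^2}{b_F}\de y,\qquad
\mathrm d\mu_F\doteq b_F^{\alpha-1}\de y,\qquad
\nu_F\doteq\Bigl(\sum_{i=1}^m\frac{g_i}{\xi_i(1-\xi_i)}\,\delta_{\xi_i}\Bigr)^{\otimes f},
\]
where $\nu_F$ is written in collapsed coordinates. Since $\mathrm dy/b_F=\prod_l\mathrm ds_l/(s_l(1-s_l))$, every bubble satisfies $\|u\|_F=\|u\|_{L^2(\nu_F)}$. On a vertex, the bubbles are the constants and all three measures are the unit mass.

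Let $\lambda_G$ be the vector of the barycentric coordinates that belong to a face $G$, and let $|\lambda_G|$ be their sum. A bubble $u$ of $G$ extends to $\widehat T$ by
\[
\mathcal E_Gu=|\lambda_G|^r\,u(\lambda_G/|\lambda_G|).
\]
Grouping the barycentric monomials of degree $r$ by their variables, we write each $u\in\PP_r(\widehat T)$ uniquely as $\sum_G\mathcal E_Gu_G$, with $u_G$ a bubble of $G$ \cite{AFW}. Only the faces $G\subset F$ contribute to the trace on $F$.

We use below the inequality $\|p\|_\infty\lesssim r^{2d/t}\|p\|_{L^t}$ on $\PP_r(\widehat T)$, uniformly in $t\ge2$. It follows from Markov's inequality, by which $|p|\ge\frac12\|p\|_\infty$ on a set of measure $\gtrsim r^{-2d}$.

\begin{lemma}\label{lem:norms}
Let $u\in\PP_r(\widehat T)$, let $G\subset F$ be faces, and let $u_G$ be a bubble of $G$. Then
\begin{enumerate}
\item $\mu_F(F)\lesssim\ell^d$ and $\|\mathcal E_Gu_G\|^2_{L^2(\mu_F)}\lesssim\ell^d\|u_G\|_G^2$;
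\item $\|u\|_{L^2(\nu_F)}\lesssim\|u\|_{L^2(\mu_F)}$;
\item $\|\nabla u\|_{L^2(\widehat T)}\lesssim r\|u\|_{L^2(\mu_{\widehat T})}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mass $\mu_F(F)=\Gamma(\alpha)^{f+1}/\Gamma((f+1)\alpha)$ is of order $\alpha^{-f}$. After normalisation $\mu_F$ is a Dirichlet distribution, and under it $\lambda_G/|\lambda_G|$ has the law $\mu_G/\mu_G(G)$. Item 1 follows, because $|\lambda_G|\le1$ and $b_G^\alpha\le1$.

In collapsed coordinates, $\mu_F$ is a product of measures $s^{\gamma-1}(1-s)^{\alpha-1}\de s$ with $\alpha\le\gamma\le1/\ell<1$. It is therefore enough to prove item 2 in one variable, for a polynomial $p$ of degree at most $r$. Let $P_m$ be the Legendre polynomial on $[0,1]$, so that $|P_m|\le|P_m(0)|=1$. By the exactness of the Gauss rule,
\[
\sum_i\frac{g_i}{\xi_i}\,p(\xi_i)^2=\int_0^1\frac{p(s)^2-p(0)^2P_m(s)^2}{s}\de s .
\]
By Markov's inequality the integrand is $\lesssim r^2\|p\|_\infty^2\lesssim r^4\|p\|_{L^2}^2$, so the interval $[0,(r+2)^{-4}]$ contributes $\lesssim\|p\|^2_{L^2}$. On the rest of $[0,1]$, the integrand is at most $p^2/s\le e^4p^2s^{\gamma-1}$. Both contributions are $\lesssim\int p^2s^{\gamma-1}(1-s)^{\alpha-1}\de s$. The same argument applies at the other endpoint, and $\frac1{s(1-s)}=\frac1s+\frac1{1-s}$.

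For item 3, it suffices to bound the derivative $\partial_{ij}u$ along each edge. For a small $c$, the set where some barycentric coordinate is below $cr^{-2d}$ carries at most half of $\int(\partial_{ij}u)^2$. Outside this set, $\lambda_i\lambda_jb_{\widehat T}^{\alpha-1}\ge(\lambda_i\lambda_j)^\alpha\gtrsim1$. Hence
\[
\int(\partial_{ij}u)^2\de y\lesssim\int\lambda_i\lambda_j(\partial_{ij}u)^2\de\mu_{\widehat T}.
\]
On a segment parallel to the edge, with parameter $t\in[0,1]$, the last integrand is $t(1-t)(\partial_tu)^2$, and the density of $\mu_{\widehat T}$ is proportional to $(t(1-t))^{\alpha-1}$. We conclude by the inequality
\[
\int_0^1(t(1-t))^\alpha(p')^2\de t\le r(r+2\alpha-1)\int_0^1(t(1-t))^{\alpha-1}p^2\de t,
\]
which follows by expanding $p\in\PP_r$ in Jacobi polynomials.
\end{proof}

\begin{theorem}\label{thm:lap}
Let $r\ge1$ and $0<\eta\le1$, and let the mesh be as in Section \ref{sec:weights}. There is an $(\eta,\LL^C)$-short family of positive $0$-chains, unisolvent for $X_{h,r}$, whose stiffness matrix satisfies
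\[
\kappa_2(\mathsf A)\lesssim\LL^C\,r^2\bigl(h^{-2}+r^{2d-4}\bigr),\qquad C=C(d).
\]
Each chain lies in the relative interior of one face of the mesh, and its basis function is supported in the elements that contain this face.
\end{theorem}

\begin{proof}
Let $F$ be a face with $1\le f\le r-1$. The measure $b_F^2\nu_F$ is a product measure on $\Xi^f$. Apply Theorem \ref{thm:discrete} to it, in dimension $f$ and degree $r-f-1$. For any continuous $u$, let $w_F(u)$ be the product of $W$ with the vector $(\sqrt{\nu_F(\xi)}\,u(\xi))_\xi$. These are weights on positive $0$-chains inside $F$, and
\begin{equation}\label{eq:face}
\|w_F(u)\|\le\LL^C\|u\|_{L^2(\nu_F)}\ \text{ for all }u,\qquad\|w_F(u)\|\ge\|u\|_F\ \text{ for bubbles}.
\end{equation}
On a vertex, $w_F(u)$ is the value of $u$. Let $w$ collect all the $w_F$.

Let $u=\sum_G\mathcal E_Gu_G\in\PP_r(\widehat T)$. On $F$ we have $u_F=u-\sum_{G\subsetneq F}\mathcal E_Gu_G$. By \eqref{eq:face} and items 1 and 2 of Lemma \ref{lem:norms},
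\[
\|u_F\|_F\le\|w_F(u)\|+\LL^C\sum_{G\subsetneq F}\|u_G\|_G .
\]
Induction on the dimension of $F$, and item 1 again, give
\begin{equation}\label{eq:trace}
\|u\|_{L^2(\mu_F)}\le\LL^C\sum_{G\subset F}\|w_G(u)\| .
\end{equation}
Thus the weights on the closure of $F$, whose number is $\dim\PP_r(F)$, determine the trace on $F$. Order the vertices of each face of the mesh by a global numbering, and discard the faces on $\partial\Omega$. We obtain a unisolvent family for $X_{h,r}$ with the stated supports.

On $\widehat T$, the estimates \eqref{eq:face}, \eqref{eq:trace} and Lemma \ref{lem:norms} yield
\begin{equation}\label{eq:two}
\|\nabla u\|_{L^2}^2\le\LL^Cr^2\|w(u)\|^2,\qquad\|w(u)\|^2\le\LL^C\|u\|_\infty^2 .
\end{equation}
Moreover,
\[
\|u\|_\infty^2\lesssim\|u\|_{L^2}^2+\ell^2(1+r^{2d-4})\|\nabla u\|^2_{L^2}.
\]
To see this, subtract the mean of $u$ and use the Sobolev embedding of $H^1$ in $L^t$. Take $t=\infty$ if $d=1$ and $t=2d/(d-2)$ if $d\ge3$. If $d=2$, take $t=2+\ell$, for which the embedding constant is $\lesssim t$.

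We now scale these inequalities and sum over the elements. With the Poincar\'e inequality on $\Omega$, we obtain
\[
\lambda_{\max}(\mathsf A)\lesssim\LL^Cr^2h^{d-2},\qquad
\lambda_{\min}(\mathsf A)^{-1}\lesssim\LL^C\bigl(h^{-d}+r^{2d-4}h^{2-d}\bigr).\qedhere
\]
\end{proof}

\subsection{Lower bounds}

We call a basis \emph{Lagrangian} if it is dual to unscaled point values, where the nodes in each closed element, and those in each closed facet, are unisolvent for $\PP_r$ on it. The nodes on $\partial\Omega$ are discarded.

\begin{theorem}\label{thm:lower}
There is $h_0>0$, independent of $r$, such that the following hold for $h\le h_0$.
\begin{enumerate}
\item If a basis of $X_{h,r}$ is dual to integrals against nonnegative measures, then $\kappa_2(\mathsf A)\gtrsim h^{-2}r^2\log(r+2)$.
\item If the basis is Lagrangian, then $\kappa_2(\mathsf A)\gtrsim h^{-2}r^3$.
\end{enumerate}
\end{theorem}

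\begin{proof}
By interpolating a fixed cutoff function, we find a piecewise linear $g\in X_{h,r}$ with $g\ge0$, with $\|\nabla g\|_{L^2}\lesssim1$, and with $g=1$ on a fixed ball $\mathcal B$.

\emph{Item 1.} Choose $\gtrsim h^{-d}$ vertices $z$ whose stars are disjoint and contained in $\mathcal B$. Let $\varphi_z$ be their hat functions, let $\mathsf T_r$ be the Chebyshev polynomial, and put $u=\frac12\sum_z(1-\mathsf T_r(1-2\varphi_z))$. Then $0\le u\le g$, so that $\|w(u)\|\le\|w(g)\|$. By \eqref{eq:ray},
\[
\kappa_2(\mathsf A)\ge\frac{\|\nabla u\|^2_{L^2}}{\|\nabla g\|^2_{L^2}}\gtrsim h^{-2}\int_0^1\mathsf T_r'(x)^2\de x=h^{-2}r^2\sum_{j=1}^r\frac1{2j-1}.
\]

\emph{Item 2.} By item 1 we may take $r$ large. The ball $\mathcal B$ contains $\gtrsim h^{-d}r^d$ nodes, so testing with $g$ gives $\lambda_{\min}\lesssim h^dr^{-d}$. It remains to prove that $\lambda_{\max}\gtrsim h^{d-2}r^{3-d}$, and for this we may assume $\lambda_{\max}\le h^{d-2}r^{3-d}$.

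Take two elements in $\mathcal B$ with a common facet $F$. In either of them, let $t=\lambda_0$ be the barycentric coordinate that vanishes on $F$, and let $y=(\lambda_1,\dots,\lambda_{d-1})$; the variable $y$ is absent if $d=1$. We work in the coordinates $(t,y)$. Put $a=1/(2d)$, and fix cubes $Q_0\Subset Q_1\Subset Q_2\Subset(0,a)^{d-1}$.

We first show that nodes cannot accumulate near $F$. Let $\psi$ be the basis function of a node of the element outside $F$. It vanishes on $F$, and by assumption $\|\nabla\psi\|_{L^2}^2\lesssim r^{3-d}$. For a univariate polynomial of degree at most $r$ on a fixed interval, one has $|p|^2\lesssim r^2\|p\|^2_{L^2}$ everywhere, and $|p|^2\lesssim r\|p\|^2_{L^2}$ on compact subsets of the interior. Applying this in each variable gives $|\partial_t\psi|\lesssim r^2$ on $[0,a]\times Q_2$.

Let $\beta\ge1$ and $t\le\min(a,\beta r^{-2})$. Then $|\psi|\lesssim\beta$ for $y\in Q_2$, and Bernstein's inequality gives $|\nabla_y\psi|\lesssim r\beta$ for $y\in Q_1$. Two distinct nodes outside $F$ in this region therefore satisfy $r^2|t-t'|+r\beta|y-y'|\gtrsim1$. Counting also the nodes on $F$, we find
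\begin{equation}\label{eq:count}
\#\{\text{nodes with }t\le\min(a,\beta r^{-2}),\ y\in Q_1\}\lesssim\beta^dr^{d-1}.
\end{equation}

We now build a boundary layer. By Jackson's theorem there is a polynomial $\chi(y)$ of degree at most $r/3$ such that, on $[0,1]^{d-1}$, we have $|\chi|\le2$, $\chi\ge\frac12$ on $Q_0$, and $|\chi|\lesssim1/r$ outside $Q_1$. With $n=\lfloor r/(3d)\rfloor$, the formula
\[
\phi(\sin^2\theta)=\Bigl(\frac{\sin n\theta}{n\sin\theta}\Bigr)^{2d}
\]
defines a polynomial of degree at most $r/3$, with $\phi(0)=1$ and $0\le\phi(t)\le\min(1,(n^2t)^{-d})$. Let $u=\lambda_1\cdots\lambda_d\,\chi(y)\phi(t)$ on the two elements, and $u=0$ elsewhere. Then $u\in X_{h,r}$.

The nodes with $t>a$ or $y\notin Q_1$ contribute $\lesssim r^{d-2}$ to $\|w(u)\|^2$. By \eqref{eq:count}, the other nodes contribute $\lesssim r^{d-1}\sum_{j\ge0}2^{jd}2^{-2jd}\lesssim r^{d-1}$. On the other hand, for $y\in Q_0$ we have $u(0,y)\gtrsim1$ and $u(4n^{-2},y)\le u(0,y)/4$, whence $\int(\partial_tu)^2\de t\gtrsim r^2$. Thus $a(u,u)\gtrsim h^{d-2}r^2$, and \eqref{eq:ray} gives $\lambda_{\max}\gtrsim h^{d-2}r^{3-d}$.
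\end{proof}

Together, Theorems \ref{thm:lap} and \ref{thm:lower} show that, for $h\le\min(h_0,r^{2-d})$,
\[
h^{-2}r^2\log(r+2)\ \lesssim\ \inf_{\text{positive weights}}\kappa_2(\mathsf A)\ \lesssim\ h^{-2}r^2\log^C(r+2).
\]
On triangles this requires no relation between $h$ and $r$.

\begin{remark}\label{rem:dg}
The same bounds hold for discontinuous elements, with weights that are plain integrals over unions of $d$-simplices. Consider the symmetric interior penalty form, with penalty a sufficiently large fixed multiple of $r^2/h$. It is uniformly equivalent to
\[
\sum_T\|\nabla u\|^2_{L^2(T)}+r^2h^{-1}\sum_F\|[u]\|^2_{L^2(F)},
\]
where $F$ runs over all facets. Give each element its own copy of all the chains built on $\widehat T$ in the proof of Theorem \ref{thm:lap}. The jumps are controlled by \eqref{eq:trace}, and the broken Poincar\'e inequality \cite{Brenner} replaces the usual one. The upper bound then follows from \eqref{eq:two} as before. The points can be thickened into small $d$-simplices inside the element, as in Theorem \ref{thm:mass}. Item 1 of Theorem \ref{thm:lower} also persists, since its test functions have no jumps.
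\end{remark}

\section{Conclusions}\label{sec:end}

We have determined, up to logarithms, the best conditioning of the Laplacian that positive weights can achieve on fine simplicial meshes. It is attained by unisolvent families in which nearly all supports are single rescaled nodes, and it improves on every unscaled Lagrangian element by a factor $r^{1-o(1)}$. The same construction gives element mass matrices with polylogarithmic condition number, in every form degree.

Several questions remain open. The few composite supports may be spread over a whole face or element, and the families are not symmetric. We do not know whether composite supports can be avoided, or whether their length can be bounded independently of $r$. The exact power of the logarithm is open, and so is the need for the term $r^{2d-4}$ when $d\ge3$. Finally, the weights of Theorem \ref{thm:mass} with $0<k<d$ do not enforce tangential continuity. Weights of comparable quality for N\'ed\'elec and Raviart--Thomas elements, commuting with the exterior derivative, are the natural next step.

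\begin{thebibliography}{99}\small

\bibitem{AFW} D.~N. Arnold, R.~S. Falk, R. Winther, Geometric decompositions and local bases for spaces of finite element differential forms, \emph{Comput. Methods Appl. Mech. Engrg.} 198 (2009).

\bibitem{BSS} J. Batson, D.~A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012).

\bibitem{BT} B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, \emph{SIAM J. Matrix Anal. Appl.} 38 (2017).

\bibitem{BM} C. Bernardi, Y. Maday, Spectral methods, in \emph{Handbook of Numerical Analysis}, vol.~V, North-Holland, 1997.

\bibitem{Brenner} S.~C. Brenner, Poincar\'e--Friedrichs inequalities for piecewise $H^1$ functions, \emph{SIAM J. Numer. Anal.} 41 (2003).

\bibitem{source} L. Bruni Bruno, M. Semplice, S. Serra-Capizzano, The numerical linear algebra of weights: from the spectral analysis to conditioning and preconditioning in the Laplacian case, arXiv:2311.01467.

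\bibitem{CDGLP} S. Chandrasekaran, P. Dewilde, M. Gu, W. Lyons, T. Pals, A fast solver for HSS representations via sparse matrices, \emph{SIAM J. Matrix Anal. Appl.} 29 (2006).

\bibitem{CR} S.~H. Christiansen, F. Rapetti, On high order finite element spaces of differential forms, \emph{Math. Comp.} 85 (2016).

\bibitem{Dubiner} M. Dubiner, Spectral methods on triangles and other domains, \emph{J. Sci. Comput.} 6 (1991).

\bibitem{Hackbusch} W. Hackbusch, A sparse matrix arithmetic based on $\mathcal H$-matrices, Part I, \emph{Computing} 62 (1999).

\bibitem{HW} K. Hu, R. Winther, Well-conditioned frames for high order finite element methods, arXiv:1705.07113.

\bibitem{Huang} X. Huang, Polynomial spaces are locally Paley--Wiener: spectral geometry and sampling redundancy, arXiv:2611.25844.

\bibitem{Isaac} T. Isaac, Recursive, parameter-free, explicitly defined interpolation nodes for simplices, arXiv:2002.09421.

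\bibitem{Melenk} J.~M. Melenk, On condition numbers in $hp$-FEM with Gauss--Lobatto-based shape functions, \emph{J. Comput. Appl. Math.} 139 (2002).

\bibitem{OC} J. Ortega-Cerd\`a, There are no Riesz bases of exponentials in balls and triangles, arXiv:2609.18426.

\bibitem{PR} R. Pasquetti, F. Rapetti, Spectral element methods on triangles and quadrilaterals: comparisons and applications, \emph{J. Comput. Phys.} 198 (2004).

\bibitem{patch} Patch stabilization for cut finite element method with large polynomial degrees, arXiv:2612.48411.

\bibitem{RB} F. Rapetti, A. Bossavit, Whitney forms of higher degree, \emph{SIAM J. Numer. Anal.} 47 (2009).

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Tygert} M. Tygert, Fast algorithms for spherical harmonic expansions, II, \emph{J. Comput. Phys.} 227 (2008).

\bibitem{Wan} Z. Wan, Sets with no Riesz bases of exponentials, arXiv:2609.16674.

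\end{thebibliography}

\end{document}
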